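# The Price of Non-Adaptive Step-Sizes for Convex Minimization with Uniformly Continuous Gradient in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a proximal gradient type method loses by not adapting its parameters. A method is called *prescribed* if all its coefficients are fixed in advance. It may contain any number of inertial and correction steps, of either sign. For convex minimization in an infinite-dimensional real Hilbert space, we prove two sharp thresholds. If the outputs of a prescribed method stay bounded on every solvable problem with uniformly continuous gradient, then its guaranteed rate after $N$ gradient evaluations is no better than $N^{-1/2}$, even on least squares problems. If only its objective values are required to stay bounded, the limit is $N^{-1}$. Both limits are attained. Thus acceleration, together with convergence under uniform continuity, requires self-adaptivity. We also show that a prescribed method is optimal for at most one Hölder exponent. For methods with nonnegative cumulative coefficients, we find the exact trade-off between Hölder classes. Finally, if parameters are revised only at times fixed in advance, geometrically spaced revisions are necessary and sufficient to combine a uniform $N^{-2}$ rate with uniform stability on a larger, non-Lipschitz class.

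2020 *Mathematics Subject Classification.* 65K10, 90C25, 90C60.

*Key words and phrases.* convex minimization problem; inertial method; self-adaptive step-size; uniform continuity; lower bounds.

## 1. Introduction

Many models in signal processing and learning lead to the minimization of a smooth loss plus a nonsmooth regularizer. In a real Hilbert space $\mathcal H$, this convex minimization problem (CMP) reads

$$\min_{x\in\mathcal H}F(x):=g(x)+h(x),\tag{1.1}$$

where $g:\mathcal H\to\mathbb R$ is convex and differentiable, and $h:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We write $\Omega$ for its solution set. The basic scheme for CMP (1.1) is the inertial proximal gradient method

$$u_k=w_k+\theta_k(w_k-w_{k-1}),\qquad w_{k+1}=\operatorname{prox}_{\tau_kh}\big(u_k-\tau_k\nabla g(u_k)\big).\tag{1.2}$$

If $\nabla g$ is $L$-Lipschitz and $\tau_k=1/L$, its error is $O(1/k)$ without inertia and $O(1/k^2)$ with suitable inertia [4].

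When $L$ is unknown or does not exist, one usually computes $\tau_k$ from the iterates. Nesterov [11] used a line search to obtain, for a given target accuracy, the optimal complexity for every Hölder exponent of $\nabla g$. Oikonomidis *et al.* [12] treated Hölder gradients without a line search. Wang *et al.* [15] studied a self-adaptive form of Tseng's method [13] for uniformly continuous operators. Recently, Mokaba *et al.* [8] proposed the double inertial scheme

$$\begin{cases}z_k=w_k+\beta(w_k-w_{k-1}),\quad u_k=w_k+\theta_k(w_k-w_{k-1}),\\ y_k=\operatorname{prox}_{\tau_kh}(u_k-\tau_k\nabla g(u_k)),\\ w_{k+1}=(1-\delta_k)z_k+\delta_k\big(y_k+\tau_k(\nabla g(u_k)-\nabla g(y_k))\big),\end{cases}\tag{1.3}$$

with self-adaptive $\tau_k$. Their aim is a method that is accelerated and also converges weakly whenever $\nabla g$ is uniformly continuous.

This line of work assumes that parameters fixed in advance cannot do the same job. That is clear for a constant step-size, but not in general. Slowly vanishing step-sizes give (1.2) almost the accelerated rate without knowledge of $L$. Square summable step-sizes give convergence without Lipschitz continuity. One might hope to obtain both properties by adding inertial terms, corrections, restarts or averaging. This leads to the following question.

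*Is self-adaptivity necessary for acceleration under a uniformly continuous gradient, and exactly how much does it gain?*

The classical lower bounds [6, 9] concern one smoothness class at a time, and prescribed methods attain them. See [17] for recent optimized methods for such classes. Devolder *et al.* [5] proved that fast methods accumulate the errors of an inexact oracle, but their bound does not distinguish adaptive from prescribed methods. The closest earlier work is that of Arjevani and Shamir [1]. They showed that prescribed ("oblivious") methods cannot attain the accelerated linear rate without knowing the strong convexity parameter. Yang *et al.* [16] showed that untuned stochastic gradient descent incurs constants exponential in $L$. Ma and Chen [7] bounded the acceleration available from prescribed step-sizes without inertia. To our knowledge, the question above has not been answered.

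In this paper we answer it for infinite-dimensional $\mathcal H$. Below, $N$ counts gradient evaluations, and a rate on a class must hold for each problem of that class.

1. Let $\omega(t)\ge t$ be a concave modulus of continuity. Among prescribed methods with bounded outputs on all solvable problems of modulus $\omega$, the best rate on least squares problems is exactly $N^{-1/2}\omega(N^{-3/2})$. This rate is already attainable on the whole class, so such methods gain nothing on quadratics (Theorem 3.1).
2. Among prescribed methods that converge weakly on all solvable problems with uniformly continuous gradient, the best rate on least squares is exactly $N^{-1/2}$. If only the values must converge, it is exactly $N^{-1}$ (Theorem 3.2).
3. A prescribed method has the optimal convergence exponent for at most one Hölder class. For nonnegative cumulative coefficients, we find the exact trade-off between all Hölder classes (Theorem 3.3).
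4. For Lipschitz gradients with unknown constant, prescribed methods cannot attain $N^{-2}$, but they come arbitrarily close (Theorem 3.4).
5. Among methods that revise their parameters at preassigned times, geometrically spaced revisions are necessary and sufficient for a uniform $N^{-2}$ rate together with uniform stability on a larger, non-Lipschitz class (Theorem 3.5).

The lower bounds rest on the following idea. We construct a function whose successive gradients point in new directions, but whose components along one fixed direction are those of a scalar quadratic. A prescribed method is linear, so along this direction it behaves exactly as on the quadratic. If it is fast, it travels to the minimizer of that quadratic, which is far from the true solution. For the Hölder trade-off, we let each such excursion trigger a larger one. Our upper bounds use standard techniques.

## 2. Preliminaries

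Throughout, $\mathcal H$ is infinite-dimensional, $e_0,e_1,\dots$ is an orthonormal sequence, and the initial point is translated to $0$. A function on a finite-dimensional subspace is extended to $\mathcal H$ by composing it with the orthogonal projection.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We say that $\nabla g$ has modulus $\omega$ if $\|\nabla g(x)-\nabla g(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

(i) $\mathcal P(\omega)$ is the class of problems (1.1) in which $\nabla g$ has modulus $\omega$ and $\Omega\ne\emptyset$.

(ii) $\mathcal U(\omega)$ is the class of convex functions on finite-dimensional subspaces that have a gradient of modulus $\omega$ and a minimizer of norm at most $1$. They are regarded as problems with $h=0$.

(iii) We put $\rho_N(\omega):=N^{-1/2}\omega(N^{-3/2})$.

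We write $\mathcal U(Lt)$ when $\omega(t)=Lt$. Concavity gives

$$\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t)\qquad(\lambda,t\ge0).\tag{2.1}$$

**Remark 2.1.** If $\nabla g$ is uniformly continuous, then for each $\varepsilon>0$ there is $K_\varepsilon\ge0$ with $\|\nabla g(x)-\nabla g(y)\|\le K_\varepsilon\|x-y\|+\varepsilon$ for all $x,y$ (see [14]). Hence $\nabla g$ has the modulus $t+\inf_{\varepsilon>0}(K_\varepsilon t+\varepsilon)$.

**Definition 2.2.** A method is *prescribed* if it uses only gradients, proximal steps and linear combinations, with the order of the operations and all scalar parameters fixed in advance. Let $x_0=0,x_1,\dots$ be the points where it evaluates $\nabla g$, and let $w_N$ be its output after $N$ evaluations. For $h=0$ the proximal steps are identities, so

$$x_k=-\sum_{i<k}c_{k,i}\nabla g(x_i),\qquad w_N=-\sum_{i<N}d_{N,i}\nabla g(x_i),\tag{2.2}$$

with real coefficients independent of $g$. The method is *nonnegative* if all $c_{k,i},d_{N,i}\ge0$. Its error is $E_N:=F(w_N)-\min F$.

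Our lower bounds use only the representation (2.2).

**Definition 2.3.** Let $0=T_0<T_1<\cdots$ be fixed integers. A method has *update times* $\{T_j\}$ if, for $h=0$, it has the form (2.2) with the following freedom. For $T_j\le k<T_{j+1}$, the coefficients of $x_k$ and $w_k$ may be arbitrary functions of the answers $(g(x_i),\nabla g(x_i))$, $i<T_j$.

**Definition 2.4.** A *least squares problem* has $h=0$ and $g(x)=\frac12\|B(x-p)\|^2$, with $B$ bounded and linear. Given numbers $r_N>0$, a method *has rate $r_N$ on least squares* if $E_N=O(r_N)$ on each such problem with $\|B\|\le1$. The constant may depend on the problem.

The first lemma is the standard smoothing of a maximum [10].

**Lemma 2.1.** *Let $I$ be finite, let $\mathcal A\subset\mathbb R^I$ be nonempty, compact and convex, and let $v_i\in\mathcal H$, $b_i\in\mathbb R$ and $\delta_i>0$. Define*

$$G(x)=\max_{\alpha\in\mathcal A}\sum_{i\in I}\Big[\alpha_i\big(\langle v_i,x\rangle-b_i\big)-\frac{\delta_i}2\alpha_i^2\Big].\tag{2.3}$$

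*The maximizer $\alpha(x)$ is unique, $G$ is convex and differentiable, $\nabla G(x)=\sum_i\alpha_i(x)v_i$, and*

$$\sum_i\delta_i\big(\alpha_i(x)-\alpha_i(y)\big)^2\le\langle\nabla G(x)-\nabla G(y),x-y\rangle.\tag{2.4}$$

*Proof.* The objective is strongly concave in $\alpha$ and affine in $x$. Thus $\alpha(x)$ is unique and $\sum_i\alpha_i(x)v_i\in\partial G(x)$. Adding the optimality conditions at $x$ and $y$ gives (2.4) for this subgradient. It is therefore continuous, and so it is the gradient. □

We denote the partial derivatives of the objective at the maximizer by

$$\pi_i(x):=\langle v_i,x\rangle-b_i-\delta_i\alpha_i(x).$$

A *chain* with links $(M_i,\delta_i)$, $0\le i\le m$, where $M_i\ge0$, is the function (2.3) in which $\mathcal A$ is the unit simplex, $v_i=M_ie_i$ and $b_i=2\sum_{l<i}\delta_l$. It is a smoothed form of Nemirovski's maximum function (see [6, 9]).

**Lemma 2.2.** *A chain $G$ has the following properties.*

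(i) *$\|\nabla G(x)-\nabla G(y)\|\le\min\{L\|x-y\|,\,2\max_iM_i\}$, where $L=\max_iM_i^2/\delta_i$.*

(ii) *If $\alpha_i(x)>0$, then $\pi_i(x)\ge\pi_l(x)$ for all $l$.*

(iii) *If $k\le m$ and $x\in\operatorname{span}\{e_i:i<k\}$, then $\alpha_i(x)=0$ for $i>k$. Hence $G(x)$ and $\nabla G(x)$ depend only on the links $0,\dots,k$.*

(iv) *If $M_m=0$ and the other $M_i$ are positive, then $p=-(b_m+\delta_m)\sum_{i<m}e_i/M_i$ minimizes $G$, and $\min G=-b_m-\delta_m/2$.*

*Proof.* Part (i) follows from (2.4) and orthonormality. Part (ii) is the optimality condition on the simplex. In (iii), for $i>k$ we have $\pi_k(x)\ge-b_k-\delta_k>-b_i\ge\pi_i(x)$, so (ii) applies. At the point $p$ in (iv), the last vertex of the simplex satisfies the optimality condition. Hence $\nabla G(p)=0$, and $G(p)$ has the stated value. □

The next lemma is a uniform boundedness principle. It turns a sequence of bad examples into a single bad problem.

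**Lemma 2.3.** *Fix a prescribed method, a modulus $\omega$ and numbers $r_N>0$.*

(i) *If $\sup_N\sup_{\mathcal U(\omega)}\|w_N\|=\infty$, then $\{w_N\}$ is unbounded on some problem in $\mathcal P(2\omega)$ with $h=0$.*

(ii) *If $\sup_N\sup_{\mathcal U(\omega)}E_N/r_N=\infty$, then $\{E_N/r_N\}$ is unbounded on some problem in $\mathcal P(2\omega)$ with $h=0$.*

(iii) *If the supremum in (ii) is infinite over the quadratic members of $\mathcal U(Lt)$, then this problem can be taken to be a least squares problem with $\|B\|^2\le L$.*

*Proof.* For $j\ge1$ choose $g_j\in\mathcal U(\omega)$ and $N_j$ such that $\|w_{N_j}\|\ge4^j$ in case (i), and $E_{N_j}\ge8^jr_{N_j}$ in the other cases. Normalize $\min g_j=0$, and let $p_j$ be a minimizer with $\|p_j\|\le1$. Place the $g_j$ on mutually orthogonal subspaces with projections $P_j$, and put

$$g(x)=\sum_j4^{-j}g_j(2^jP_jx),\qquad V(x)=\sum_j2^{-j}\nabla g_j(2^jP_jx),\qquad p=\sum_j2^{-j}p_j.$$

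Let $t=\|x-y\|>0$ and $t_j=\|P_j(x-y)\|$. By (2.1),

$$\sum_j4^{-j}\omega(2^jt_j)^2\le\omega(t)^2\sum_j\max\{4^{-j},t_j^2/t^2\}\le\tfrac43\omega(t)^2.$$

Since $V(p)=0$, the map $V$ is well defined and has modulus $2\omega$. Termwise convexity gives $0\le g(x)\le\langle V(x),x-p\rangle$ and

$$0\le g(y)-g(x)-\langle V(x),y-x\rangle\le\langle V(y)-V(x),y-x\rangle.$$

Hence $g$ is finite, $\nabla g=V$, and $p$ minimizes $g$.

By (2.2), the $j$th component of the run on $g$ is $2^{-j}$ times the run on $g_j$. On $g$ we therefore have $\|w_{N_j}\|\ge2^j$ in case (i), and $E_{N_j}\ge2^jr_{N_j}$ otherwise. In case (iii), the Hessian of $g$ is the orthogonal sum of those of the $g_j$. □

**Lemma 2.4.** [3] *Let $F$ be proper, convex and lower semicontinuous, with least-norm minimizer $x^*$. For $\mu>0$, the minimizer $p_\mu$ of $F+\frac\mu2\|\cdot\|^2$ satisfies $\|p_\mu\|\le\|x^*\|$. Moreover, $p_\mu\to x^*$ in norm as $\mu\to0$.*

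## 3. Main Results

**Assumption 3.1.**

(A1) $h:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

(A2) $g:\mathcal H\to\mathbb R$ is convex and has a uniformly continuous gradient.

(A3) $\Omega\ne\emptyset$. We denote its least-norm element by $x^*$ and put $D=\|x^*\|$.

All our upper bounds come from the following algorithm. It is the accelerated method of [2], with restarts and an optional Tikhonov term.

---

**Algorithm 3.1.** *Restarted accelerated method with prescribed parameters.*

*Initialization:* For each $n\in\{1,2,4,\dots\}$ fix $\tau=\tau(n)>0$ and $\mu=\mu(n)\ge0$ with $\mu\tau\le1$. Set $n=1$.

*Step 1:* Put $y_0=z_0=0$, $a_k=\tau k/2$, $A_k=\tau k(k+1)/4$ and $\kappa_k=1+\mu A_k$.

*Step 2:* For $k=1,\dots,n$ compute

$$\begin{cases}u_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k,\\ z_k=\operatorname{prox}_{(a_k/\kappa_k)h}\big((\kappa_{k-1}z_{k-1}-a_k\nabla g(u_k))/\kappa_k\big),\\ y_k=(A_{k-1}y_{k-1}+a_kz_k)/A_k.\end{cases}$$

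*Step 3:* Make $y_n$ the current output, replace $n$ by $2n$, and return to Step 1.

---

We call Steps 1 and 2 a *run*. The algorithm is prescribed and nonnegative. Its output $w_N$ comes from a run of length $n\in(N/4,N]$.

For a modulus $\omega$ put $\eta(\tau):=\sup_{t\ge0}\{\omega(t)-t/(2\tau)\}$. By (2.1), for every $\gamma>0$,

$$\eta(\tau)\le\omega(\gamma)\quad\text{whenever}\quad\tau\le\frac{\gamma}{2\omega(\gamma)}.\tag{3.1}$$

In particular, $\eta(\tau)\to0$ as $\tau\to0$. If $\omega(t)=Lt$, then $\eta(\tau)=0$ for $\tau\le1/(2L)$. The following estimate is of the type proved in [5].

**Lemma 3.1.** *Consider a run on a problem in $\mathcal P(\omega)$, and put $\eta=\eta(\tau)$ and $\Phi=F+\frac\mu2\|\cdot\|^2$. If $\mu=0$, then*

$$F(y_n)-\min F\le\frac{2D^2}{\tau n^2}+n\tau\eta^2,\qquad\|y_n-x^*\|^2\le D^2+n^3\tau^2\eta^2.\tag{3.2}$$

*If $\mu>0$, then*

$$\frac\mu2\|y_n-p_\mu\|^2\le\Phi(y_n)-\min\Phi\le\frac{2D^2}{\tau n^2}+\frac{12\eta^2}{\mu n}.\tag{3.3}$$

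*Both estimates hold with $\eta$ replaced by $0$ if*

$$\Delta_k:=g(y_k)-g(u_k)-\langle\nabla g(u_k),y_k-u_k\rangle\le\frac{\|y_k-u_k\|^2}{2\tau}\qquad(1\le k\le n).\tag{3.4}$$

*Proof.* Let

$$l_k(z)=g(u_k)+\langle\nabla g(u_k),z-u_k\rangle+h(z)+\tfrac\mu2\|z\|^2\le\Phi(z).$$

The point $z_k$ minimizes the $\kappa_k$-strongly convex function $a_kl_k+\frac{\kappa_{k-1}}2\|\cdot-z_{k-1}\|^2$. Convexity of $l_k$ gives

$$A_k\Phi(y_k)\le A_{k-1}\Phi(y_{k-1})+a_kl_k(z_k)+A_k\Delta_k,$$

where terms with $A_0=0$ are omitted. For $x\in\operatorname{dom}h$, put

$$\Theta_k=A_k(\Phi(y_k)-\Phi(x))+\frac{\kappa_k}2\|z_k-x\|^2.$$

The two preceding facts yield

$$\Theta_k-\Theta_{k-1}\le A_k\Delta_k-\frac{\kappa_{k-1}}2\|z_k-z_{k-1}\|^2.$$

Let $t=\|y_k-u_k\|=(a_k/A_k)\|z_k-z_{k-1}\|$. Since $a_k^2\le\tau A_k$, the right side is at most $A_k(\Delta_k-\kappa_{k-1}t^2/(2\tau))$. This is nonpositive under (3.4). In general, $\Delta_k\le t^2/(4\tau)+\eta t$, so it is at most $A_k\tau\eta^2/\kappa_{k-1}$. Hence

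$$\Theta_k\le\frac12\|x\|^2+\tau\eta^2\sum_{i=1}^n\frac{A_i}{\kappa_{i-1}}\qquad(k\le n).$$

Note that $\tau n^2/4\le A_n\le\tau n^2/2$. For $\mu=0$, take $x=x^*$ and use that $y_n$ is a convex combination of $z_1,\dots,z_n$. This gives (3.2). For $\mu>0$, take $x=p_\mu$ and use $\mu A_i\le3\kappa_{i-1}$. This gives (3.3). □

We now prove the basic lower bound. It allows arbitrary adaptation of the coefficients during the first $T$ evaluations. Prescribed methods correspond to $T=0$.

**Lemma 3.2.** *Let $N\ge1$ and $0\le T\le N$. Consider a method of the form (2.2) in which the coefficients of $x_k$, $k<N$, depend only on the first $\min\{k,T\}$ answers, and those of $w_N$ depend only on the first $T$ answers. Let $\omega(t)\ge t$ be a modulus, and let*

$$\sigma=\frac1{64}\min\{(T+1)^{-2},\rho_N(\omega)\},\qquad0<\varepsilon\le\frac\sigma{160}.$$

*Suppose that $E_N\le\varepsilon$ on $\mathcal U(t)$. If $T=0$, it suffices to assume this for the quadratic members of $\mathcal U(t)$. Then there is $g\in\mathcal U(\omega/2)$, in dimension $T+N$, on which*

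$$\|w_N\|\ge\frac{\sigma}{80\varepsilon},\qquad E_N\ge\frac{\sigma^2}{500\varepsilon}.\tag{3.5}$$

*Proof.* Put $\mu=40\varepsilon\le\sigma/4$. We define two chains. Both begin with $T$ links equal to $(\sigma\sqrt{2T},\sigma/(8T))$.

- The chain $G^\circ$ then ends with the single link $(\mu/2,\sigma/2)$.
- The chain $G$ continues with $N$ links equal to $(\sigma\sqrt{2N},\sigma/(8N))$, and ends with the link $(0,\sigma/2)$.

In both chains, the last link $m$ satisfies $b_m+\delta_m\le\sigma$. On $\operatorname{span}\{e_i:i<T+N\}$ put

$$g^\circ=G^\circ+\frac\mu2\|\cdot\|^2,\qquad g=G+\frac\mu2\|\cdot\|^2.$$

For each chain, consider the linear functional $x\mapsto\sum_{i:M_i>0}\langle e_i,x\rangle/M_i$. Call these functionals $\ell^\circ$ and $\ell$. Then

$$\|\ell^\circ\|^2\le\frac1{2\sigma^2}+\frac4{\mu^2}\le\frac5{\mu^2},\qquad\|\ell\|\le\frac1\sigma.\tag{3.6}$$

*Step 1: $g^\circ\in\mathcal U(t)$.* By Lemma 2.2(i), $\nabla g^\circ$ is Lipschitz with constant at most $\max\{16\sigma T^2,\sigma/32\}+\mu\le1$.

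Let $p^\circ$ be the minimizer of $g^\circ$. Its coordinates are $p^\circ_i=-M_i\alpha_i(p^\circ)/\mu$ for $i\le T$, and the others vanish. In particular, $-1/2\le p_T^\circ\le0$. If $i<T$ and $p_i^\circ\ne0$, then Lemma 2.2(ii) gives

$$0>M_ip_i^\circ\ge\pi_i(p^\circ)\ge\pi_T(p^\circ)\ge-\frac\mu4-\sigma\ge-\frac{17}{16}\sigma.$$

Hence $\|p^\circ\|^2\le\frac12(17/16)^2+\frac14<1$. Note also that $g^\circ$ is quadratic when $T=0$.

*Step 2: $g\in\mathcal U(\omega/2)$.* Let $t=\|x-y\|$. By Lemma 2.2(i), $T\le N$ and (2.1),

$$\|\nabla G(x)-\nabla G(y)\|\le16\sigma\sqrt N\min\{N^{3/2}t,1\}\le\tfrac14\omega(t).$$

Also $\mu t\le\omega(t)/4$. By Lemma 2.2(iv) and (3.6), $G$ has a minimizer $p$ with $\|p\|\le1$. The minimizer of $g$ has norm at most $\|p\|$, by Lemma 2.4.

*Step 3: the two runs obey the same scalar recursion.* Lemma 2.2(iii) and induction give $x_k\in\operatorname{span}\{e_i:i<k\}$. This holds for $k<N$ in the run on $g$, and for $k<T$ in the run on $g^\circ$. The first $T$ answers involve only the common links, so they coincide. The two runs therefore use the same coefficients.

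In the run on $g$, the last link has weight zero at $x_0,\dots,x_{N-1}$. Since the weights sum to one,

$$\ell(\nabla g(x_k))=1+\mu\ell(x_k)\qquad(k<N).$$

Likewise, $\ell^\circ(\nabla g^\circ(x))=1+\mu\ell^\circ(x)$ for every $x$. Thus the numbers $-\ell(x_k)$ in the run on $g$, and $-\ell^\circ(x_k)$ in the run on $g^\circ$, both solve

$$q_k=\sum_{i<k}c_{k,i}(1-\mu q_i).$$

Consequently, the outputs $w_N$ and $w_N^\circ$ of the two runs satisfy $-\ell(w_N)=-\ell^\circ(w_N^\circ)=:q$.

*Step 4: conclusion.* We have $\ell^\circ(p^\circ)=-1/\mu$. By strong convexity and (3.6),

$$\frac\mu{40}=\varepsilon\ge g^\circ(w_N^\circ)-g^\circ(p^\circ)\ge\frac\mu2\|w_N^\circ-p^\circ\|^2\ge\frac\mu{10}(1-\mu q)^2.$$

Hence $q\ge1/(2\mu)$, and so $\|w_N\|\ge\sigma q\ge\sigma/(2\mu)\ge2$. Finally, since $p$ minimizes $G$,

$$g(w_N)-\min g\ge g(w_N)-g(p)\ge\frac\mu2(\|w_N\|^2-1)\ge\frac{3\sigma^2}{32\mu}.$$

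These estimates imply (3.5). □

**Lemma 3.3.** *Let a prescribed method have rate $r_N$ on least squares, and let $\omega(t)\ge t$ be a modulus. Suppose that $r_N/\rho_N(\omega)\to0$ along a subsequence.*

(i) *The sequence $\{w_N\}$ is unbounded on some problem in $\mathcal P(\omega)$ with $h=0$.*

(ii) *If $\tilde r_N>0$ and $r_N\tilde r_N/\rho_N(\omega)^2\to0$ along the same subsequence, then $\{E_N/\tilde r_N\}$ is unbounded on some such problem.*

*Proof.* By Lemma 2.3(iii), there is $C>0$ such that $E_N\le Cr_N$ for all $N$ and all quadratic members of $\mathcal U(t)$. For large $N$ in the subsequence, apply Lemma 3.2 with $T=0$, $\sigma=\rho_N(\omega)/64$ and $\varepsilon=Cr_N$. The suprema over $\mathcal U(\omega/2)$ of $\|w_N\|$ in case (i), and of $E_N/\tilde r_N$ in case (ii), are unbounded in $N$. Lemma 2.3 completes the proof. □

The next two lemmas strengthen this bound for nonnegative methods. Fix such a method and a horizon $N$. In these lemmas we write $x_N$ for $w_N$ and $c_{N,i}$ for $d_{N,i}$. Given $\theta>0$, define

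$$S_0=\{0,\dots,N\},\qquad S_j=\Big\{k\le N:\sum_{i<k,\ i\in S_{j-1}}c_{k,i}\ge\theta\Big\}.\tag{3.7}$$

Nonnegativity and induction give $S_j\subset S_{j-1}$. We first show that a fast method must pass through many of these sets.

**Lemma 3.4.** *Let $J\ge1$ be an integer and let $\theta=1/(9J^3\varepsilon)\ge1$. If a nonnegative prescribed method has $E_N\le\varepsilon$ on $\mathcal U(t)$, then $N\in S_J$.*

*Proof.* Put $M=3J^{3/2}\varepsilon$, so that $M^2\theta=\varepsilon$. Let $G$ be the chain with $J$ links $(M,\varepsilon)$ followed by the link $(0,\varepsilon)$. By Lemma 2.2, $\nabla G$ is $\theta^{-1}$-Lipschitz, and $G$ has a minimizer of norm $(2J+1)\varepsilon\sqrt J/M\le1$. In the run on $G$,

$$M\langle e_j,x_k\rangle=-M^2\sum_{i<k}c_{k,i}\alpha_j(x_i)\le0\qquad(j<J).\tag{3.8}$$

Suppose that $1\le j<J$ and $\alpha_j(x_k)>0$. Then $\pi_{j-1}(x_k)\le\pi_j(x_k)\le-b_j$, which gives $M\langle e_{j-1},x_k\rangle\le-\varepsilon$. By (3.8),

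$$\sum_{i<k}c_{k,i}\alpha_{j-1}(x_i)\ge\theta.$$

Induction on $j$ now shows that $\alpha_j(x_k)=0$ for $k\notin S_j$ and $j<J$.

If $N\notin S_J$, then (3.8) gives $M\langle e_{J-1},x_N\rangle>-\varepsilon$. Choosing the vertex $J-1$ in (2.3), we obtain

$$G(x_N)>-b_{J-1}-\tfrac32\varepsilon=\min G+\varepsilon,$$

a contradiction. □

**Lemma 3.5.** *Let $0<\nu<1$, $n=N+1$ and $\theta\ge16n^{(1+3\nu)/2}$. Put*

$$\beta=\frac{2\nu}{1+\nu},\qquad\delta_0=\Big(\frac{n^{-3/2}}3\Big)^{1+\nu},\qquad\delta_*=\Big(\frac\theta{16n^2}\Big)^{\frac{1+\nu}{1-\nu}}.$$

*If $N\in S_J$ for a nonnegative prescribed method and some $J\ge1$, then there is $g\in\mathcal U(3(J+1)^2t^\nu)$ on which*

$$E_N\ge2n\,\delta_*^{\,1-\beta^J}\delta_0^{\,\beta^J}.\tag{3.9}$$

*Proof.* Define $M_j=\delta_j^{\nu/(1+\nu)}$ and $\delta_{j+1}=\theta M_j^2/(16n^2)$. Then $\delta_j=\delta_*^{1-\beta^j}\delta_0^{\beta^j}$. The assumption on $\theta$ gives $\delta_0\le\delta_*$, so $\{M_j\}$ is nondecreasing.

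Take orthonormal vectors $e_{j,i}$, $0\le j\le J$, $0\le i\le N$, and put $\mathbf 1_j=\sum_ie_{j,i}$. Define

$$v_{0,i}=M_0e_{0,i},\qquad b_{0,i}=2(i-n)\delta_0,$$

$$v_{j,i}=M_je_{j,i}-\frac{M_{j-1}}{2n}\mathbf 1_{j-1},\qquad b_{j,i}=2i\delta_j\qquad(j\ge1).$$

Write $\Lambda_j=\sum_i\alpha_{j,i}$ and $\Lambda_{J+1}=0$. Let $g$ be the function (2.3) with these data, with $\delta_{j,i}=\delta_j$, and with

$$\mathcal A=\{\alpha\ge0:\ 1\ge\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_J\}.$$

We write $\Lambda_j(x)$ for the value of $\Lambda_j$ at $\alpha(x)$.

*Step 1: the minimizer.* Since $0\in\mathcal A$, we have $g\ge0$. Let $\xi=2n\delta_0/M_0=2/(3\sqrt n)$ and $p=-\xi\sum_j2^{-j}\mathbf 1_j$. Then $\|p\|^2\le16/27$. Moreover,

$$\langle v_{0,i},p\rangle=-2n\delta_0\le b_{0,i},\qquad\langle v_{j,i},p\rangle=2^{-j}\xi(M_{j-1}-M_j)\le b_{j,i}\quad(j\ge1).$$

Hence $g(p)=0=\min g$.

*Step 2: the modulus.* Fix $x,y$, and put $t=\|x-y\|$. Let $\zeta_j\le2$ be the Euclidean norm of $(\alpha_{j,i}(x)-\alpha_{j,i}(y))_i$, and put $Z=\max_jM_j\zeta_j/2$. We have $|\Lambda_j(x)-\Lambda_j(y)|\le\sqrt n\,\zeta_j$ and $M_{j-1}\le M_j$. Therefore

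$$\|\nabla g(x)-\nabla g(y)\|\le\frac32\sum_jM_j\zeta_j\le3(J+1)Z.$$

Since $\delta_j=M_j^{1+1/\nu}$ and $1+1/\nu\ge2$, inequality (2.4) gives

$$4Z^{1+1/\nu}\le\sum_j\delta_j\zeta_j^2\le3(J+1)Zt.$$

Thus $Z\le((J+1)t)^\nu$, and $\nabla g$ has modulus $3(J+1)^2t^\nu$.

*Step 3: the unused coordinates.* We claim that, for all $j$ and $k\le N$,

(a) the numbers $\langle e_{j,i},x_k\rangle$, $i\ge k$, are equal and nonnegative;

(b) $\alpha_{j,i}(x_k)=0$ for $i>k$.

Indeed,

$$\langle e_{j,i},\nabla g(x)\rangle=M_j\alpha_{j,i}(x)-\frac{M_j}{2n}\Lambda_{j+1}(x).\tag{3.10}$$

Thus (b) at the earlier points, together with $c_{k,l}\ge0$, implies (a) at $x_k$. In turn, (a) gives $\pi_{j,k}(x_k)-\pi_{j,i}(x_k)\ge\delta_j>0$ for $i>k$. Moving weight from $(j,i)$ to $(j,k)$ preserves membership in $\mathcal A$, so (b) holds at $x_k$.

*Step 4: activation of successive levels.* We show by induction on $j$ that $\Lambda_j(x_k)=1$ for every $k\in S_j$.

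By (a), $\pi_{0,N}(x_k)\ge\delta_0>0$. If $\Lambda_0(x_k)<1$, increasing $\alpha_{0,N}$ would improve the objective. This proves the case $j=0$.

Let $j\ge1$ and $k\in S_j$. Summing (3.10) and using the ordering in $\mathcal A$, we get

$$\langle\mathbf 1_{j-1},\nabla g(x)\rangle=M_{j-1}\big(\Lambda_{j-1}(x)-\tfrac12\Lambda_j(x)\big)\ge\tfrac12M_{j-1}\Lambda_{j-1}(x).$$

By (a), nonnegativity and the induction hypothesis,

$$\langle v_{j,N},x_k\rangle\ge\frac{M_{j-1}^2}{4n}\sum_{i<k}c_{k,i}\Lambda_{j-1}(x_i)\ge\frac{M_{j-1}^2\theta}{4n}=4n\delta_j.\tag{3.11}$$

Hence $\pi_{j,N}(x_k)>0$. Also $\Lambda_{j-1}(x_k)=1$, because $S_j\subset S_{j-1}$. If $\Lambda_j(x_k)<1$, increasing $\alpha_{j,N}$ would be feasible and would improve the objective. This completes the induction.

Finally, $N$ belongs to all of $S_0,\dots,S_J$. In the maximum defining $g(x_N)$, take $\alpha_{j,N}=1$ for every $j$ and all other entries zero. Level $0$ contributes a positive amount by (a). By (3.11), each level $j\ge1$ contributes at least $(4n-2N-\frac12)\delta_j\ge2n\delta_j$. This proves (3.9). □

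We can now state the main theorems.

**Theorem 3.1.** *Let $\omega(t)\ge t$ be a modulus and let $r_N>0$. The following are equivalent.*

(i) *Some prescribed method has rate $r_N$ on least squares and has bounded outputs on every problem in $\mathcal P(\omega)$.*

(ii) $\liminf_{N\to\infty}r_N/\rho_N(\omega)>0$.

*Under (ii), the method can be chosen so that $E_N=O(\rho_N(\omega))$ on every problem in $\mathcal P(\omega)$.*

*Proof.* Lemma 3.3(i) shows that (i) implies (ii). Conversely, use Algorithm 3.1 with $\mu=0$ and $\tau=\gamma/(2\omega(\gamma))$, where $\gamma=n^{-3/2}$. By (3.1) and (3.2),

$$F(y_n)-\min F\le\big(4D^2+\tfrac12\big)\rho_n(\omega),\qquad\|y_n-x^*\|^2\le D^2+\tfrac14.$$

Since $n>N/4$, (2.1) gives $\rho_n(\omega)\le16\rho_N(\omega)$. Least squares problems with $\|B\|\le1$ belong to $\mathcal P(\omega)$, so (i) follows. □

**Theorem 3.2.** *Let a prescribed method have rate $r_N$ on least squares.*

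(a) *If $\liminf\sqrt N\,r_N=0$, then $\{w_N\}$ is unbounded on some problem satisfying Assumption 3.1 with $h=0$. In particular, it does not converge weakly.*

(b) *If $\liminf Nr_N=0$, then $\limsup F(w_N)=+\infty$ on some such problem.*

*Both thresholds are attained by Algorithm 3.1:*

(c) *With $\tau=1/n$ and $\mu=n^{-1/2}$, we have $w_N\to x^*$ in norm and $E_N=O(N^{-1/2})$ under Assumption 3.1.*

(d) *With $\tau=1/n$ and $\mu=0$, we have $E_N\to0$ under Assumption 3.1, and $E_N=O(N^{-1})$ if $\nabla g$ is also Lipschitz.*

*Proof.* Choose increasing integers $N_j$ with $\sqrt{N_j}\,r_{N_j}\le8^{-j}$ in case (a), and $N_jr_{N_j}\le8^{-j}$ in case (b). The function

$$\omega(t)=t+\sum_{j\ge1}2^{-j}\min\{N_j^{3/2}t,1\}$$

is a modulus, and $\rho_{N_j}(\omega)\ge2^{-j}N_j^{-1/2}$. In both cases $r_{N_j}/\rho_{N_j}(\omega)\le4^{-j}$. In case (b) we also have $r_{N_j}/\rho_{N_j}(\omega)^2\le2^{-j}$. Lemma 3.3, with $\tilde r_N=1$, proves (a) and (b).

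For (c) and (d), take a modulus of $\nabla g$ from Remark 2.1, and put $\eta_n=\eta(1/n)$. Then $\eta_n\to0$. In case (c), (3.3) gives

$$\|y_n-p_\mu\|^2\le\frac{4D^2}{\sqrt n}+24\eta_n^2,\qquad F(y_n)-\min F\le\frac{D^2}{2\sqrt n}+\frac{2D^2}n+\frac{12\eta_n^2}{\sqrt n}.\tag{3.12}$$

Lemma 2.4 now gives norm convergence. In case (d), (3.2) bounds the error by $2D^2/n+\eta_n^2$. For a linear modulus, $\eta_n=0$ for all large $n$. □

For $0<\nu\le1$, let $\mathcal C^\nu$ be the union over $K>0$ of the classes $\mathcal P(K(t^\nu+t))$. These are the solvable problems whose gradient is $\nu$-Hölder at distances up to $1$. The *exponent* of a method on $\mathcal C^\nu$ is

$$R(\nu):=\sup\{r\in\mathbb R:\ E_N=O(N^{-r})\text{ on every problem in }\mathcal C^\nu\}.$$

The optimal value for a single class is $(1+3\nu)/2$. A negative exponent implies that the values are unbounded on some problem.

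**Theorem 3.3.** *Let a prescribed method have $s:=R(1)>0$.*

(a) *For every $\nu\in(0,1]$,*

$$R(\nu)\le\min\{s,\ 1+3\nu-s\}.$$

*In particular, $s\le2$, and the method has the optimal exponent for at most one $\nu$.*

(b) *If the method is nonnegative, then for every $\nu\in(0,1)$,*

$$R(\nu)\le R_s(\nu):=\min\Big\{s,\ (2-s)\frac{1+\nu}{1-\nu}-1\Big\}.\tag{3.13}$$

(c) *Conversely, for each $s\in(0,2]$, Algorithm 3.1 with $\mu=0$ and $\tau=n^{s-2}/\log(n+2)$ has $R(1)\ge s$ and $R(\nu)\ge R_s(\nu)$ for all $\nu\in(0,1)$ simultaneously.*

*Proof.* Since $\mathcal C^1\subset\mathcal C^\nu$, we have $R(\nu)\le s$. Put $a=(1+3\nu)/2$. If $s\le a$, the minima in (a) and (b) both equal $s$. We may therefore assume $s>a$ and fix $s'\in(a,s)$.

(a) Take $\omega(t)=t^\nu+t$, so that $\rho_N(\omega)\ge N^{-a}$. For $r>2a-s'$, Lemma 3.3(ii) applies with $r_N=N^{-s'}$ and $\tilde r_N=N^{-r}$. Hence $R(\nu)\le2a-s'$, and we let $s'\uparrow s$. The resulting inequality shows that $R(\nu)=a$ is possible only when $s=a$.

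(b) By Lemma 2.3(ii), there is $C>0$ such that $E_N\le CN^{-s'}$ on $\mathcal U(t)$ for all $N$. Fix $J\ge1$ and put $\theta=N^{s'}/(9CJ^3)$. Since $s'>a$, Lemmas 3.4 and 3.5 apply for all large $N$. They give members of the fixed class $\mathcal U(3(J+1)^2t^\nu)$ on which $E_N\ge cN^{-\varrho}$. Here $c>0$ is independent of $N$, and

$$\varrho=(1-\beta^J)(2-s')\frac{1+\nu}{1-\nu}+\frac32(1+\nu)\beta^J-1.$$

Lemma 2.3(ii) gives $R(\nu)\le\varrho$. Since $\beta<1$, letting $J\to\infty$ and then $s'\uparrow s$ proves (3.13).

(c) Here $\tau\to0$. For a Lipschitz gradient, $\eta(\tau)$ is eventually zero, so (3.2) gives $E_N=O(N^{-s}\log N)$. For $\omega(t)=K(t^\nu+t)$ with $\nu<1$, take $\gamma=(4K\tau)^{1/(1-\nu)}$. Once $\gamma\le1$, (3.1) gives $\eta(\tau)\le2K\gamma^\nu$. By (3.2), the error is

$$O\big(n^{-s}\log n+n\tau^{(1+\nu)/(1-\nu)}\big),$$

which proves the claim. □

**Remark 3.1.** Nonnegativity is assumed only in Theorem 3.3(b) and the two lemmas behind it. We do not know whether (3.13) holds for arbitrary signs. For such methods we prove the weaker inequality (a).

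If only the Lipschitz constant is unknown, the loss is much smaller, although it is still unavoidable.

**Theorem 3.4.** *No prescribed method has $E_N=O(N^{-2})$ on every least squares problem, when $\|B\|$ is unrestricted. For every positive sequence $\lambda_N\to\infty$, some prescribed method has $E_N=O(\lambda_NN^{-2})$ on every problem in $\mathcal C^1$.*

*Proof.* For the second statement, use (3.2) with $\mu=0$ and $\tau=1/\inf_{N\ge n}\lambda_N$.

For the first, we localize the usual proof of Bernstein's inequality. On the scalar function $\frac\mu2(x-1)^2$, a prescribed method has error $\frac\mu2P_N(\mu)^2$, where $P_N$ is a polynomial of degree at most $N$ with $P_N(0)=1$. Put $f_N(z)=zP_N(z^2/N^2)$. If the stated rate holds, Lemma 2.3(iii) gives, for each $L\ge1$, a constant $C_L$ such that

$$|f_N(z)|\le C_L\qquad(|z|\le N\sqrt L,\ N\ge1).$$

Let $b=3/\sqrt L$ and $\varphi(u)=f_N\big(N\sqrt L\sin(u/(N\sqrt L))\big)$. This is a trigonometric polynomial with frequencies in $[-b,b]$, and $\varphi'(0)=1$. We have $|\varphi|\le C_L$ on $\mathbb R$ and $|\varphi|\le C_1$ on $[-N,N]$.

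Fix a Schwartz function $K$ with $\int K(u)e^{\mathrm i\xi u}\,du=\mathrm i\xi$ for $|\xi|\le1$. Then

$$1=\varphi'(0)=b\int K(u)\varphi(u/b)\,du\le bC_1\|K\|_{L^1}+bC_L\int_{|u|>bN}|K(u)|\,du.$$

Letting $N\to\infty$ and then $L\to\infty$ gives a contradiction. □

Our last theorem determines how often the parameters must be revised.

**Theorem 3.5.** (a) *Let $\omega(t)\ge t$ be a modulus, and let $s>0$ satisfy $N^s\rho_N(\omega)\to\infty$. Suppose that a method with update times $\{T_j\}$ satisfies, for some $C>0$ and all $N\ge1$,*

$$E_N\le CN^{-s}\ \text{ on }\mathcal U(t),\qquad\|w_N\|\le C\ \text{ on }\mathcal U(\omega).\tag{3.14}$$

*Then $T_{j+1}=O(T_j^{2/s})$. In particular, if $s=2$ and $\omega(t)/t\to\infty$ as $t\to0$, then $T_{j+1}=O(T_j)$.*

(b) *There is one method, with update times $T_j=3(2^j-1)$, that satisfies (3.14) with $s=2$ for every modulus $\omega$, with $C$ depending on $\omega$. Under Assumption 3.1 its outputs are bounded and $E_N=O(N^{-1/2})$. On every problem in $\mathcal C^1$ it has $E_N=O(N^{-2})$.*

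*Proof.* (a) Take $T=T_j$, $N=T_{j+1}-1$ and $\varepsilon=CN^{-s}$ in Lemma 3.2. Either $\sigma<160\varepsilon$, or (3.5) gives $\sigma\le80C\varepsilon$. In both cases,

$$\min\{(T_j+1)^{-2},\rho_N(\omega)\}=O(N^{-s}).$$

Since $N^s\rho_N(\omega)\to\infty$, it follows that $(T_j+1)^{-2}=O(N^{-s})$. For the last assertion, note that $N^2\rho_N(\omega)=\omega(N^{-3/2})/N^{-3/2}$.

(b) Start with $\bar\tau=1$, and output $0$ until the first update. For $n=1,2,4,\dots$, perform two runs of length $n$:

- a safe run with $(\tau,\mu)=(1/n,n^{-1/2})$;
- a fast run with $(\tau,\mu)=(\bar\tau,0)$.

Also query the points $y_k$ of the fast run. This takes $3n$ oracle calls in total. If the fast run satisfies (3.4), output its result. Otherwise, output the result of the safe run and halve $\bar\tau$. All decisions occur at the stated update times.

At every stage $\bar\tau\ge1/n$. By Lemma 3.1, an accepted fast run has $\|y_n-x^*\|\le D$ and error at most $2D^2/(\bar\tau n^2)\le2D^2/n$. Safe runs obey (3.12). This proves the assertions under Assumption 3.1.

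On $\mathcal U(\omega)$, these bounds are uniform for all large $n$. The finitely many earlier runs are uniformly bounded because $\|\nabla g(x)\|\le\omega(\|x\|+1)$.

If $\nabla g$ is $L$-Lipschitz, (3.4) holds whenever $\bar\tau\le1/L$. Thus only finitely many halvings occur, and $E_N=O(N^{-2})$. For $L\le1$ there are none, so this bound is uniform on $\mathcal U(t)$. □

**Remark 3.2.** In part (b), one may instead use $\mu=(\log n)/(\bar\tau n^2)$ in the fast run. By (3.3) and Lemma 2.4, the outputs then converge in norm under Assumption 3.1, and $E_N=O(N^{-2}\log N)$ on $\mathcal C^1$. By Theorem 3.2, every prescribed method with the same convergence guarantee is limited to $N^{-1/2}$.

## 4. Examples

We close with two illustrations. Their conclusions follow from the theorems, and no numerical experiments are involved.

**Example 4.1.** Consider (1.3) with $w_0=w_1=0$ and prescribed parameters $\tau_k>0$, $\beta,\theta_k\ge0$ and $\delta_k\in[0,1]$. For $h=0$ it becomes

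$$w_{k+1}-w_k=\big((1-\delta_k)\beta+\delta_k\theta_k\big)(w_k-w_{k-1})-\delta_k\tau_k\nabla g(y_k).$$

By induction, all increments, and hence all the points $w_k,u_k,y_k$, are nonnegative combinations of negative gradients. The method is therefore nonnegative. The same holds for (1.2) with $\theta_k\ge0$.

By Theorem 3.2, no prescribed parameters make either scheme both weakly convergent under Assumption 3.1 and faster than $N^{-1/2}$ on least squares. Further prescribed inertial terms, of either sign, do not change this conclusion. Some form of self-adaptivity is thus indispensable for the aim of [8].

**Example 4.2.** The table lists the exponents (3.13). Each of the first five rows gives the best that a nonnegative prescribed method with $R(1)=s$ can achieve.

| | $\nu=1/3$ | $\nu=1/2$ | $\nu=2/3$ | $\nu=1$ |
|---|---|---|---|---|
| $s=1$ | $1$ | $1$ | $1$ | $1$ |
| $s=5/4$ | $1/2$ | $5/4$ | $5/4$ | $5/4$ |
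| $s=3/2$ | $0$ | $1/2$ | $3/2$ | $3/2$ |
| $s=7/4$ | $-1/2$ | $-1/4$ | $1/4$ | $7/4$ |
| $s=2$ | $-1$ | $-1$ | $-1$ | $2$ |
| Optimal for each class | $1$ | $5/4$ | $3/2$ | $2$ |

In general, such a method has unbounded values on some problem in $\mathcal C^\nu$ as soon as $s>(1+3\nu)/(1+\nu)$.
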